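# Which Moment of Stability Does Compositional Generalization Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinary stochastic optimization, a randomized algorithm generalizes in expectation if replacing one training example moves its output little on average. Yang, Wei, Yang and Ying stated the analogous theorem for stochastic compositional optimization (SCO), but their proof uses a second moment that their definition of stability does not provide. We determine which moment is needed. First, the theorem is false under the first-moment definition, whatever the constants. With $m$ inner samples, there is an exact empirical risk minimizer that is $m^{-1/2}$-uniformly stable and has expected generalization gap $\Omega(\sqrt{\log m/m})$. Second, for inner functions of fixed output dimension, the theorem holds up to a constant under $q$-th moment stability for every $q>1$. Finally, at $q=1$ we prove an optimal tail bound with no logarithm. The upper bounds do not depend on the model dimension, and they extend to every inner dimension at the cost of a factor $\sqrt{\log m}$.

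## 1 Introduction

Stochastic compositional optimization covers risk-averse learning, policy evaluation and AUC maximization. Its objective is
$$F(x)=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big],\qquad g_\omega:\mathbb R^p\to\mathbb R^d,\quad f_\nu:\mathbb R^d\to\mathbb R .$$
A learner sees $n$ samples of $\nu$ and $m$ samples of $\omega$.

Yang et al. (2023) began the stability analysis of SCO algorithms. Their *compositional uniform stability* bounds by $\epsilon_\nu$ or $\epsilon_\omega$ the expected distance between two outputs whose training sets differ in one $\nu$ or one $\omega$. Their Theorem 1 asserts that
$$\mathbb E\big[F(A(S))-F_S(A(S))\big]\le L_fL_g\epsilon_\nu+4L_fL_g\epsilon_\omega+L_f\sqrt{V/m}. \tag{1}$$
Here $F_S$ is the empirical risk, $L_f$ and $L_g$ are Lipschitz constants, and $V$ is the variance of the inner function at the output.

Their proof bounds an expected *squared* distance by $\epsilon_\omega^2$, so it establishes (1) under mean-square stability. Without composition, a first moment suffices (Hardt et al., 2016), because errors of opposite signs cancel in expectation. A nonlinear outer function prevents this cancellation. This raises the following question.

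> Does composition increase the moment of stability needed for generalization, and if so, by how much?

**Our Contributions.** It does, and for fixed $d$ any increase is enough.

- We disprove (1), even with arbitrary constants (Theorem 1). It fails by a factor $\sqrt{\log m}$ for a scalar inner function, the outer function $|\cdot|$, and an algorithm with zero empirical risk.
- We bound the tail of the inner generalization error under $q$-th moment stability for every $q\in[1,2]$ (Theorem 2). For fixed $d$, the bound is optimal up to a constant.
- We deduce that, for fixed $d$, a bound of the form (1) holds under $q$-th moment stability if and only if $q>1$ (Theorem 3 and Corollary 1).

### 1.1 Related Work

**Stochastic Compositional Optimization.** Wang et al. (2017) and Chen et al. (2021) introduced the algorithms SCGD and SCSC, whose generalization is the subject of Yang et al. (2023). Pan et al. (2024, Theorem 1) state a multilevel version of (1), also with a first-moment definition. Inserting identity layers into our example disproves that statement too.

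**Stability and the Absolute Generalization Gap.** For bounded losses, first-moment hypothesis stability $\epsilon$ gives an absolute gap of order $\sqrt\epsilon+m^{-1/2}$ (Bousquet and Elisseeff, 2002; Elisseeff et al., 2005). Linear dependence on $\epsilon$ is known under uniform stability (Feldman and Vondrák, 2018; Bousquet et al., 2020) and under mean-square stability (Yuan and Li, 2022). Nguyen-Cung and Nguyen (2026) prove sharp Hilbert-valued bounds for all moments of order at least two, again from uniform or mean-square stability. These results do not decide (1).

**Tools.** Our counterexample uses Poisson races (Maddison et al., 2014; Li and El Gamal, 2018). Its geometry is modeled on the diamond graphs, whose Euclidean distortion is the square root of their depth (Newman and Rabinovich, 2003). The upper bounds use Lipschitz truncation (Acerbi and Fusco, 1984), of which Ambrosio et al. (2018) and Shaposhnikov (2019) give dimension-free Gaussian versions. We prove the version we need with a standard contraction argument (Bénilan and Crandall, 1991). We also use the principle that a vector can be recovered from partly corrupted Gaussian measurements (Candès and Tao, 2005), implemented with the estimator of Huber (1964).

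**Organization of the Paper.** Section 2 gives the setting, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the appendices.

## 2 Problem Setting

**Target of Generalization Analysis.** The training set $S$ consists of two independent i.i.d. samples $\nu_1,\dots,\nu_n$ and $\omega_1,\dots,\omega_m$. Write
$$g=\mathbb E_\omega g_\omega,\qquad g_S=\frac1m\sum_{j}g_{\omega_j},\qquad F_S=\frac1n\sum_i f_{\nu_i}\circ g_S .$$
For a randomized algorithm $A$, the inner generalization error and the inner variance are
$$D=\|g(A(S))-g_S(A(S))\|,\qquad V=\mathbb E_{S,A}\mathbb E_\omega\|g_\omega(A(S))-g(A(S))\|^2 .$$
Unmarked norms are Euclidean. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

**Assumption 1.** Every $f_\nu$ is $L_f$-Lipschitz on $\mathbb R^d$, and every $g_\omega$ is $L_g$-Lipschitz on $\mathbb R^p$.

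**Stability for SCO.** Let $S^{i,\nu}$ and $S^{j,\omega}$ denote $S$ with $\nu_i$, respectively $\omega_j$, replaced. Runs on different training sets share their random seed.

**Definition 1** (Yang et al., 2023). The algorithm $A$ is $(\epsilon_\nu,\epsilon_\omega)$-uniformly stable if, for all $S,i,j$ and all replacements,
$$\mathbb E_A\|A(S)-A(S^{i,\nu})\|\le\epsilon_\nu,\qquad \mathbb E_A\|A(S)-A(S^{j,\omega})\|\le\epsilon_\omega .$$

**Definition 2.** With replacement by an independent copy, the $q$-th moment inner stability is
$$\epsilon_q=\Big(\frac1m\sum_{j=1}^m\mathbb E\|A(S)-A(S^{j,\omega})\|^q\Big)^{1/q},$$
where the expectation covers both the data and the seed.

For $q\in\{1,2\}$, this is the on-average model stability of Lei and Ying (2020), applied to the inner sample. Clearly $\epsilon_1\le\epsilon_\omega$.

## 3 Stability and Generalization

Table 1 summarizes the results.

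*Table 1: Worst-case coefficient of $L_fL_g\epsilon_q$ in the expected gap, for fixed $d$.*

| Moment | Coefficient | Reference |
|---|---|---|
| $q=2$ | $O(1)$ | argument of Yang et al. (2023) |
| $1<q<2$ | $O(1/(q-1))$ | Theorem 3 |
| $q=1$ | $\Omega(\sqrt{\log m})$ and $O(\log m)$ | Theorems 1 and 3 |

### 3.1 First-Moment Stability Is Not Sufficient

**Theorem 1 (Counterexample).** For every sufficiently large $m$ and every $n$, there are a problem with $d=1$, $f_\nu=|\cdot|$ and $L_g=1$, and an algorithm $A$, such that:

- $A$ is $(0,m^{-1/2})$-uniformly stable and $V\le1$;
- $F_S(A(S))=0=\min F$ for every $S$;
- $\mathbb E\,F(A(S))\ge c_0\sqrt{\log m/m}$.

The proof is in Appendix B. For this problem, the right side of (1) is at most $5/\sqrt m$. Convolving $f_\nu$ and $g_\omega$ with a narrow kernel shows that (1) also fails for smooth functions.

**Remark 1.** The algorithm overfits at $N\asymp\log m$ scales, on disjoint events, so the $N$ gaps add. Ordinarily the $N$ stability costs would add as well. We arrange that all scales change the output on the same rare event and in orthogonal directions. The total cost then grows only like $\sqrt N$.

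**Remark 2.** The stability proofs for SCGD and SCSC in Yang et al. (2023) estimate root-mean-square distances. Theorem 1 therefore does not contradict their conclusions about those two algorithms.

### 3.2 Every Higher Moment Is Sufficient

Put $\kappa=\min\{d,\log(em)\}^{1/2}$.

**Theorem 2 (Tail Bound).** Under Assumption 1, for all $q\in[1,2]$ and $t>0$,
$$\mathbb P(D>t)\le C\Big(\frac{\kappa L_g\epsilon_q}{t}\Big)^q+\frac{CV}{mt^2}.$$

**Remark 3.** For fixed $d$, both terms are optimal. The second is Chebyshev's bound, which is sharp up to a constant for algorithms that ignore the data. For the first, let $\omega$ be uniform on $[2m]$, let $g_\omega(x)=x_\omega$, and take $\epsilon\le t$. With probability $(\epsilon/t)^q$, output $4t$ times the indicator vector of the sample, and otherwise output $0$. Then $\epsilon_q\le6\epsilon$ and $\mathbb P(D>t)=(\epsilon/t)^q$. The variance term is smaller by a factor of order $m$.

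**Remark 4.** When $d=1$, $D$ is the absolute generalization gap for an ordinary loss $g_\omega$. First-moment stability thus bounds this gap by $C(L_g\epsilon_1/\delta+\sqrt{V/(m\delta)})$ with probability $1-\delta$.

**Theorem 3 (Generalization).** Under Assumption 1, for all $q\in[1,2]$,
$$\mathbb E\big[F(A(S))-F_S(A(S))\big]\le L_fL_g\epsilon_\nu+C\kappa\min\Big\{\frac1{q-1},\log(em)\Big\}L_fL_g\epsilon_q+CL_f\sqrt{\frac Vm}.$$

Theorems 2 and 3 are proved in Appendix C. Since $\epsilon_q$ is nondecreasing in $q$, Theorems 1 and 3 answer our question.

**Corollary 1.** Fix $d\ge1$ and $q>0$. There is a constant $K=K(q,d)$ such that
$$\mathbb E\big[F(A(S))-F_S(A(S))\big]\le KL_f\big(L_g\epsilon_\nu+L_g\epsilon_q+\sqrt{V/m}\big)$$
for all problems satisfying Assumption 1, all algorithms and all sample sizes, if and only if $q>1$.

## 4 Conclusion

Compositional uniform stability controls the typical inner error at the optimal rate for fixed $d$, but it does not control the expected gap at that rate. Any higher moment does.

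Two quantitative questions remain open. At $q=1$ and fixed $d$, the worst-case loss lies between $\sqrt{\log m}$ and $\log m$, and we have not determined its order. We also do not know whether the factor $\kappa$ is needed when $d$ is large and $q<2$.

## References

- Acerbi and Fusco (1984). Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*
- Ambrosio, Bruè and Trevisan (2018). Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. arXiv:1712.06315.
- Bénilan and Crandall (1991). Completely accretive operators. In *Semigroup Theory and Evolution Equations*.
- Bousquet and Elisseeff (2002). Stability and generalization. *JMLR*.
- Bousquet, Klochkov and Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Candès and Tao (2005). Decoding by linear programming. *IEEE Trans. Inf. Theory*.
- Chen, Sun and Yin (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847.
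- Elisseeff, Evgeniou and Pontil (2005). Stability of randomized learning algorithms. *JMLR*.
- Feldman and Vondrák (2018). Generalization bounds for uniformly stable algorithms. *NeurIPS*.
- Hardt, Recht and Singer (2016). Train faster, generalize better. *ICML*.
- Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Lei and Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- Li and El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Maddison, Tarlow and Minka (2014). A\* sampling. *NeurIPS*.
- Newman and Rabinovich (2003). A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete Comput. Geom.*
- Nguyen-Cung and Nguyen (2026). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.
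- Pan et al. (2024). Stability and generalization for stochastic recursive momentum-based algorithms for (strongly-)convex one to K-level stochastic optimizations. arXiv:2407.05286.
- Shaposhnikov (2019). A note on Lusin-type approximation of Sobolev functions on Gaussian spaces. arXiv:1908.10183.
- Wang, Fang and Liu (2017). Stochastic compositional gradient descent. *Math. Program.*
- Yang, Wei, Yang and Ying (2023). Stability and generalization of stochastic compositional gradient descent algorithms. arXiv:2307.03357.
- Yuan and Li (2022). Boosting the confidence of generalization for L₂-stable randomized learning algorithms. arXiv:2206.03834.

## A Technical Lemmas

Theorem 1 needs only Lemma 1. The other lemmas serve the upper bounds.

**Lemma 1 (Poisson race).** Let $\mathcal C$ be finite and $\psi:\mathcal C\to\mathbb R$. Give the points $t_i$ of a unit-rate Poisson process on $(0,\infty)$ independent uniform labels $c_i\in\mathcal C$ and scores $\psi(c_i)-\log t_i$. Rank the points by decreasing score, and let $M_i$, $i\ge2$, be the top score minus the $i$-th score. Then:

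- the ranked labels are i.i.d. with law proportional to $e^\psi$, and are independent of $(M_i)$;
- the law of $(M_i)$ does not depend on $\psi$, and its mean intensity is $e^z\,dz$ on $(0,\infty)$.

*Proof.* The points $(c_i,t_ie^{-\psi(c_i)})$ form a Poisson process with intensity $e^{\psi(c)}\,\mathrm{unif}(dc)\,dt$. This is a homogeneous process with independent labels of the stated law. Hence $M_i=\log(T_i/T_1)$ for a unit-rate process $(T_i)$. The expected number of margins below $z$ is $\mathbb E[T_1](e^z-1)=e^z-1$. ∎

Let $\mathbb T=(\mathbb R/2\mathbb Z)^m$ carry the $\ell_\infty$ metric and the uniform probability measure, written $|\cdot|$. Represent coordinates in $(-1,1]$ and put $\sigma_j(\theta)=\operatorname{sign}\theta_j$.

**Lemma 2 (Truncation).** Let $P$ be the $L_2(\mathbb T)$ projection onto the closed convex set of $\Lambda$-Lipschitz functions. Then $P$ preserves order. For Lipschitz $u$ and $q\ge1$,
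$$\Lambda^q\,|\{Pu\ne u\}|\le\int\|\nabla Pu\|_1^q\le\int\|\nabla u\|_1^q .$$

*Proof.* Let $v_i=Pu_i$ for $i=1,2$, and let $w=\min\{(v_1-v_2)_+,\delta\}$. The functions
$$v_1-w=\max\{\min(v_1,v_2),v_1-\delta\},\qquad v_2+w=\min\{\max(v_1,v_2),v_2+\delta\}$$
are $\Lambda$-Lipschitz. Testing the two projection inequalities against them and adding gives $\int(v_1-v_2)w\le\int(u_1-u_2)w$. Divide by $\delta$ and let $\delta\to0$:
$$\int(Pu_1-Pu_2)_+\le\int(u_1-u_2)_+ .$$
In particular, $P$ preserves order. It also commutes with translations and with adding constants.

Let $v=Pu$ and $u^s=\max_{\|a\|_\infty\le s}u(\cdot+a)$. Then $v^s\le P(u^s)$, so for $\mu\ge0$,
$$\int(v^s-v-s\mu)_+\le\int(u^s-u-s\mu)_+ .$$
Divide by $s$ and let $s\to0$. Dominated convergence gives $\int(\|\nabla v\|_1-\mu)_+\le\int(\|\nabla u\|_1-\mu)_+$. The second claimed inequality follows by taking $\mu=0$ if $q=1$, and by integrating against $q(q-1)\mu^{q-2}d\mu$ otherwise.

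For the first inequality, we show that $\|\nabla v\|_1=\Lambda$ almost everywhere on $\{v\ne u\}$. Suppose that $v$ is differentiable at $\theta$, with $\|\nabla v(\theta)\|_1<\Lambda$ and $v(\theta)<u(\theta)$. Choose a small ball around $\theta$, and then a small $\delta>0$, so that:

- $v+\delta\le u$ on the ball;
- the cone $v(\theta)+\delta-\Lambda\operatorname{dist}(\theta,\cdot)$ is at most $v$ on its boundary.

Following geodesics from $\theta$ shows that the cone is at most $v$ outside the ball. It is at most $v+\delta$ everywhere. The maximum of $v$ and the cone is therefore $\Lambda$-Lipschitz and strictly closer to $u$, a contradiction. The case $v(\theta)>u(\theta)$ is symmetric. ∎

Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^p$, and put $\alpha=10^{-4}$. A function $\phi$ *encodes* $x\in\mathbb R^p$ if $\gamma\{\phi(G)\neq\langle G,x\rangle\}\le\alpha$.

**Lemma 3 (Decoding).** Let $1<r\le2$ and $r'=r/(r-1)$, and let $h:\mathbb R^p\to\mathbb R^d$ be 1-Lipschitz. There is a $C\min\{d,r'\}^{1/2}$-Lipschitz map $\Psi:L_r(\gamma)\to\mathbb R^d$ such that $\Psi(\phi)=h(x)$ whenever $\phi$ encodes $x$.

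*Proof.* If $\phi,\phi'$ encode $x,x'$, then Cauchy–Schwarz on the exceptional sets gives
$$\|\phi-\phi'\|_{L_1}\ge\big(\sqrt{2/\pi}-\sqrt{2\alpha}\big)\|x-x'\|\ge\tfrac12\|x-x'\| .$$
Applying McShane's extension theorem to each coordinate gives the constant $2\sqrt d$.

For the constant $C\sqrt{r'}$, it suffices to treat $h(x)=x$. Fix $\delta>0$ and define
$$\rho(\phi)=\delta+\alpha^{-2}\inf\Big\{\int_E|\phi-\langle G,x\rangle|\,d\gamma:\ x\in\mathbb R^p,\ \gamma(E)\ge1-\alpha\Big\}.$$
This function is $\alpha^{-2}$-Lipschitz. By Markov's inequality, some $x_0$ satisfies $\gamma\{|\phi-\langle G,x_0\rangle|>\alpha\rho\}\le2\alpha$. With clipping to $[-\rho,\rho]$, put
$$T_\phi(x)=x+\mathbb E\big[G\operatorname{clip}_\rho(\phi-\langle G,x\rangle)\big].$$
We have $T_\phi(x)-T_\phi(x')=\mathbb E[wGG^\top](x-x')$, where $0\le w\le1$ and $w=0$ wherever neither residual is clipped. Thus $T_\phi$ is nonexpansive.

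If $x,x'$ lie within $\rho/20$ of $x_0$, Chebyshev's inequality gives $\gamma\{w\ne0\}\le2\alpha+2/100\le1/12$. Since $\mathbb EG_1^4=3$, the map $T_\phi$ is a $\frac12$-contraction on this ball. Moreover,
$$\|T_\phi(x_0)-x_0\|\le\rho\sqrt{\alpha^2+2\alpha}\le\rho/70 .$$
So $T_\phi$ has an isolated fixed point $\hat x(\phi)$ within $\rho/35$ of $x_0$. The fixed points of a nonexpansive map of $\mathbb R^p$ form a convex set, so there is no other.

By Hölder's inequality,
$$\beta:=\sup_x\|T_{\phi'}(x)-T_\phi(x)\|\le C\sqrt{r'}\,\|\phi'-\phi\|_{L_r}.$$
For $\phi'$ near $\phi$, the map $T_{\phi'}$ sends the ball of radius $2\beta$ around $\hat x(\phi)$ into itself. By Brouwer's theorem, $\hat x(\phi')$ lies in that ball. This local estimate holds at every $\phi$, so $\hat x$ is $C\sqrt{r'}$-Lipschitz.

If $\phi$ encodes $x$, then $\rho=\delta$ and we may take $x_0=x$. Hence $\|\hat x(\phi)-x\|\le\delta$. By Arzelà–Ascoli, the maps $\hat x$ converge pointwise along some sequence $\delta\to0$. The limit is the required map. ∎

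**Lemma 4.** Let $H_1,\dots,H_m:\mathbb T\to\mathbb R^d$ be Lipschitz, and put $b_i=\max_j\|\partial_iH_j\|$. Then
$$\int\Big\|\sum_j\sigma_jH_j\Big\|^2\le4\int\sum_j\|H_j\|^2+6\int\Big(\sum_ib_i\Big)^2 .$$

*Proof.* The functions $Z_j=|\theta_j|H_j$ are Lipschitz on $\mathbb T$. By Parseval's identity,
$$\int\Big\|\sum_j\partial_jZ_j\Big\|^2=\sum_{i,j}\int\langle\partial_iZ_j,\partial_jZ_i\rangle .$$
The diagonal integrands are at most $2\|H_j\|^2+2b_j^2$, and the others are at most $b_ib_j$. Finally, $\|\sum_j\partial_jZ_j-\sum_j\sigma_jH_j\|\le\sum_jb_j$. ∎

## B Proof of the Counterexample

### B.1 Construction

Let $\omega$ be uniform on $\Omega=[m^2]\times\{\pm1\}$. The label set $\mathcal C$ consists of the functions $c:\Omega\to\{\pm1\}$ that are odd in the second coordinate. Put
$$R=10^6,\qquad N=\Big\lfloor\frac{\log m}{4\log R}\Big\rfloor,\qquad r_k=\sqrt m\,R^{1-k},\qquad B=2^N .$$
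Then $r_{N+1}\ge R^N$.

A *node of level $k$* is a word $s\in\{\pm1\}^{k-1}$, and the *leaves* are the nodes of level $N+1$. Each node carries a position $u_s\in\mathbb R$, a weight $a_s:\Omega\to(0,\infty)$, and a list of positive numbers. Each entry $\ell$ of a list has a *slope* $\dot\ell:\Omega\to\mathbb R$, which will record how the entry depends on the sample. Linear operations on entries are also applied to their slopes. The root has position $0$, weight $1$ and an empty list.

**Algorithm 1.** Process each node $s$ of level $k\le N$ as follows, using independent randomness at different nodes.

1. Run the race of Lemma 1 with $\psi(c)=\frac1{16r_k}\sum_ja_s(\omega_j)c(\omega_j)$. Let $c_s$ be the winner's label.
2. Append the entry $r_k$, with slope $0$. For each losing point, with label $c$ and margin $M$, append the entry $r_kM$, with slope $a_s(c_s-c)/16$.
3. Multiply each entry by its own independent uniform variable on $[1,2]$. Let $v_s$ be the smallest resulting entry.
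4. Set $u_{s\pm}=u_s\pm v_s$ and $a_{s\pm}=a_s\pm\dot v_s$. Give both children the list consisting of $v_s/8$ and of $(\ell-v_s)/8$ for every other entry $\ell$.

Then draw independent uniform signs $\eta_1,\dots,\eta_N$ and a uniform $\tau\in[-3r_1,3r_1]$. Writing $e_c$ for the basis vectors of $\mathbb R^{\mathcal C}$, return
$$x(S)=2^{-N}\sum_{\text{leaves }s}w_s\mathbf 1\{u_s<\tau\},\qquad w_s=\Big(\sqrt N,\ \big(-s_k\,e_{\eta_kc_{s_1\cdots s_{k-1}}}\big)_{k=1}^N\Big).$$

Each entry is indexed by the node and the Poisson point (or constant) that created it. This specifies how two runs share their multipliers. Almost surely, each list has finitely many entries below any bound and there are no ties. Note that $\|w_s\|=\sqrt{2N}$.

**Weights.** By induction, all slopes before Step 3 satisfy $|\dot\ell|\le a_s/8$. Indeed, this bound gives $\frac34a_s\le a_{s\pm}\le\frac54a_s$, and the children's slopes are then at most $a_s/16\le a_{s\pm}/8$ in absolute value. Consequently,
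$$0<a_s\le B,\qquad 2^{-N}\sum_{\text{leaves }s}a_s(\omega)=1\quad\text{for all }\omega. \tag{2}$$

**Positions.** We have $v_s\le2r_k$ and $v_{s\pm}\le v_s/4$. Hence the leaves below $s\pm$ lie within $v_s/3$ of $u_{s\pm}$. The leaf positions are therefore in lexicographic order, and they lie in $[-3r_1,3r_1]$.

**Small entries.** For a list at level $k$, put $\Phi_k=\sum_{\ell\le3r_k}(r_k/\ell)^{1/2}$. We claim that, for every fixed $S$,
$$\mathbb E\Phi_k\le1\ \text{ for the list a node receives},\qquad \mathbb Ev_s\ge r_k/72^2. \tag{3}$$
The first bound holds at the root. Assume it at level $k$. By Lemma 1, Step 2 adds at most $1+\int_0^3z^{-1/2}e^zdz\le71$ to the expectation. Thus $\mathbb E(r_k/v_s)^{1/2}\le72$, and Jensen's inequality gives the second bound.

Now consider an entry $\ell$ after Step 2, with multiplier $\xi$. If $\ell>3r_k$, its successor exceeds $r_k/8>3r_{k+1}$ and is not counted. Otherwise its successor is $\xi\ell/8$ or $(\xi\ell-t)/8$, where $t$ is the minimum of the other multiplied entries and is independent of $\xi$. The expected inverse square root of the successor is at most $\sqrt8(1+2\sqrt2)\ell^{-1/2}\le11\ell^{-1/2}$. So $\mathbb E\Phi_{k+1}\le11\cdot72/\sqrt R\le1$, which proves (3).

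### B.2 Stability

Let $S'$ be obtained from an arbitrary $S$ by replacing one point $\omega$ with $\omega'$. We show that
$$\mathbb E_A\|x(S)-x(S')\|\le\sqrt{N/m}. \tag{4}$$

Regard both outputs as functions of $\tau$. Moving one leaf by a distance $z$ changes such a function by $2^{-N}\sqrt{2N}\,z$ in $L_1(d\tau)$. We will move the leaves until the two functions coincide.

The runs *agree* at a node if they have the same winning point and their smallest entries have the same index. Suppose that they agree at every strict ancestor of $s$. By induction, they have the same weight and the same incoming slopes at $s$. Each incoming entry differs by $\dot\ell(\omega')-\dot\ell(\omega)$, and $u_s$ differs by $a_s(\omega')-a_s(\omega)$.

**Leaves with no disagreeing ancestor.** Such a leaf has the same vector $w_s$ in both runs, and it must move by at most $a_s(\omega)+a_s(\omega')$. By (2), these leaves cost at most $2\sqrt{2N}$ in total.

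**Leaves below a first disagreement.** Let the first disagreement be at $s$, of level $k$. There are two cases.

*The winners differ.* Score differences, multiplied by $r_k$, change by at most $B/4$ between the runs. So $v_s\le B/2$ in both runs. Move all leaves below $s$, in both runs, to the position $u_s$ of the first run. In the sum of their vectors, the components of level at least $k$ cancel, and the remaining components coincide between the runs.

*The winners coincide.* The entries after Step 3 change by at most $B/2$, and so does $v_s$. Since the minimizing indices differ, each run has another entry within $B$ of $v_s$. Move the leaves below $s\pm$, in both runs, to the position $u_{s\pm}$ of the first run. The components of level greater than $k$ cancel, and the remaining components coincide.

In both cases and in both runs, the children of $s$ receive an entry of size at most $B/8$. Their leaves therefore lie within $B/3$ of them. Since $u_s$ differs by at most $B$ between the runs, the two copies of each leaf move by at most $3B$ in total.

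By (3) and Markov's inequality, a given node is a first disagreement with probability at most $\sqrt{B/r_{N+1}}$. Each leaf has $N$ strict ancestors. The expected cost of these moves is thus at most
$$\sqrt{2N}\cdot3B\cdot N\sqrt{B/R^N}\le\sqrt{2N}.$$
Dividing the total $3\sqrt{2N}$ by $6r_1=6\sqrt m$ proves (4).

### B.3 The Inner Function

For $y\in[0,1)$, let $s_l(y)\in\{\pm1\}$ be its binary digits, with $-1$ in place of $0$. This identifies nodes with dyadic intervals. The tent function $T_l(y)=\operatorname{dist}(y,2^{1-l}\mathbb Z)$ has slope $-s_l(y)$. For $\mathbf c\in\mathcal C^N$, define
$$\iota(y,\mathbf c)=\big(\sqrt N\,y,\ (T_l(y)e_{c_l})_{l=1}^N\big).$$
Call level $l$ *active* if $l\ge3$ and $s_{l-1}(y)\ne s_{l-2}(y)$. Define recursively
$$\chi_l=\mathbf 1\Big\{l\text{ is active and }\Big|\sum_{i<l}\chi_is_i(y)c_i(\omega)\Big|\le2\sqrt N\Big\},\qquad \Gamma_\omega(y,\mathbf c)=\sum_{l=1}^N\chi_lc_l(\omega)T_l(y).$$
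We show that $\Gamma_\omega$ is a 9-Lipschitz function of $\iota(y,\mathbf c)$.

First, $\chi_l$ is constant between consecutive zeros of $T_l$. So $\Gamma_\omega$ is continuous in $y$, with slope at most $2\sqrt N+1\le3\sqrt N$ in absolute value.

Second, for every $k$,
$$\sum_{l\ge k,\ l\text{ active}}T_l(y)\le3T_k(y). \tag{5}$$
The terms $l=k$ and $l=k+1$ are each at most $T_k(y)$. If $l\ge k+2$ is active, then $T_k(y)\ge T_{l-2}(y)\ge2^{1-l}$, whereas $T_l(y)\le2^{-l}$. These terms therefore sum to at most $T_k(y)$.

Now let $k$ be the first index at which $\mathbf c$ and $\mathbf c'$ differ. Changing first $y$ and then $\mathbf c$, and using (5), gives
$$|\Gamma_\omega(y,\mathbf c)-\Gamma_\omega(y',\mathbf c')|\le3\sqrt N|y-y'|+6T_k(y')\le9\|\iota(y,\mathbf c)-\iota(y',\mathbf c')\| .$$
If $\mathbf c=\mathbf c'$, the term $6T_k(y')$ is absent.

We also have $|\Gamma_\omega|\le1$, and $\Gamma_\omega$ is odd in the second coordinate of $\omega$. Extend $\Gamma_{(i,1)}$ to the whole Euclidean space by McShane's theorem, clip it to $[-1,1]$, and put $\Gamma_{(i,-1)}=-\Gamma_{(i,1)}$. Then $\mathbb E_\omega\Gamma_\omega\equiv0$. Write $\Gamma_S=\frac1m\sum_j\Gamma_{\omega_j}$.

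### B.4 Generalization

With probability at least $1/2$, the first coordinates of $\omega_1,\dots,\omega_m$ are distinct. Fix such a sample.

For a node $s$ of level $k\le N$, let $U_s=(u_s-v_s/2,\,u_s+v_s/2)$. If $\tau\in U_s$, the leaves to the left of $\tau$ form the segment $[0,y_s)$, where $y_s$ is the midpoint of the dyadic interval of $s$. In particular, the intervals $U_s$ are disjoint. Summing the vectors $w$ over this segment gives
$$x(S)=\iota(y_s,\mathbf c),\qquad c_l=\eta_lc_{s_1\cdots s_{l-1}}\ \text{ for }l\le k .$$
Here $T_k(y_s)=2^{-k}$, and $T_l(y_s)=0$ for $l>k$.

Suppose that $k\ge3$ and $s_{k-1}\ne s_{k-2}$. Neither $\chi_k$ nor the terms with $l<k$ depend on $\eta_k$. Hence, for $\tau\in U_s$,
$$\mathbb E_\eta|\Gamma_S(x(S))|\ge\mathbb E_\eta\big[\eta_k\Gamma_S(x(S))\big]=\frac{2^{-k}}m\sum_j\pi_s(\omega_j)c_s(\omega_j), \tag{6}$$
where $\pi_s(\omega)=\mathbb P_\eta(\chi_k=1)$. This probability is determined by the strict ancestors of $s$. It is at least $3/4$ by Kolmogorov's maximal inequality.

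By Lemma 1, given the strict ancestors and $v_s$, the mean of $c_s(\omega_j)$ is
$$\tanh\frac{a_s(\omega_j)}{16r_k}\ge\frac{a_s(\omega_j)}{32r_k}. \tag{7}$$

We next check that
$$\mathbb E[v_sa_s(\omega)]=\mathbb Ev_s. \tag{8}$$
Index the Poisson points by rank, and let $\mathcal M$ collect the margins and multipliers on the path to $s$, including those at $s$. The values of all entries, including $v_s$, are functions of $\mathcal M$. The difference $a_s-1$ is a finite linear combination of functions $a_{\hat s}(c_{\hat s}-c)$, with coefficients determined by $\mathcal M$. Here $\hat s$ is a strict ancestor and $c$ is the label of a given rank in its race.

By Lemma 1, the margins and multipliers at any node are independent of everything above that node and of its own ranked labels. So $c_{\hat s}$ and $c$ have the same law given $\mathcal M$ and the strict ancestors of $\hat s$. Thus $\mathbb E[a_s\mid\mathcal M]=1$, which proves (8).

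The threshold $\tau$ falls in $U_s$ with conditional probability $v_s/(6r_1)$. By (3) and (6)–(8), the node $s$ contributes at least
$$\frac1{6r_1}\cdot2^{-k}\cdot\frac34\cdot\frac1{32r_k}\cdot\frac{r_k}{72^2}$$
to $\mathbb E_A|\Gamma_S(x(S))|$. There are $2^{k-2}$ such nodes at each level $3\le k\le N$. Summing over them and averaging over $S$ gives
$$\mathbb E|\Gamma_S(x(S))|\ge c_0N/\sqrt m .$$

*Proof of Theorem 1.* Use models $(x,z)$ with $z\in\mathbb R$, and set
$$g_\omega(x,z)=\frac{z-\Gamma_\omega(x)}{10},\qquad A(S)=\big(x(S),\ \Gamma_S(x(S))\big).$$
Then $g_\omega$ is 1-Lipschitz, $V\le1$, $F_S(A(S))=0$ and $F(x,z)=|z|/10$. The algorithm ignores the outer sample. By (4),
$$\epsilon_\omega\le10\sqrt{N/m}+2/m\le12\sqrt{N/m}.$$
Put $\lambda=1/(12\sqrt N)$, and replace $A$ by $\lambda A$ and $g_\omega$ by $\lambda g_\omega(\cdot/\lambda)$. Now $\epsilon_\omega\le m^{-1/2}$ and $\mathbb EF(A(S))\ge c_0\sqrt{N/m}$. Since $N\asymp\log m$, the theorem follows. ∎

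## C Proof of the Upper Bounds

### C.1 An Inequality on the Cube

**Proposition 1.** Let $x:\{\pm1\}^m\to\mathbb R^p$, and let $h_1,\dots,h_m:\mathbb R^p\to\mathbb R^d$ be 1-Lipschitz. Let $\sigma$ be uniform, and let $\sigma^i$ be $\sigma$ with its $i$-th sign flipped. For $q\in[1,2]$, define
$$\Delta_i=\|x(\sigma)-x(\sigma^i)\|,\qquad I^q=\frac1m\sum_i\mathbb E\Delta_i^q,$$
$$W=\frac1m\sum_j\sigma_jh_j(x(\sigma)),\qquad Y=\frac1m\Big(\sum_j\|h_j(x(\sigma))\|^2\Big)^{1/2}.$$
Then, for every $t>0$,
$$\mathbb P(\|W\|>2t)\le C(\kappa I/t)^q+C\,\mathbb E\min\{1,Y^2/t^2\}.$$

*Proof.* **Step 1: Passing to the torus.** Let $X(\theta)=\mathbb E_Ux(\sigma(\theta+U))$, with $U$ uniform on $[-\frac1{2m},\frac1{2m}]^m$. Let $J(\theta)$ be the set of coordinates within $\frac1{2m}$ of an integer. The map $X$ is Lipschitz, and almost everywhere
$$\|\partial_iX\|\le m\,\mathbf 1\{i\in J\}\,\mathbb E_U\Delta_i(\sigma(\theta+U)).$$
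Given $U$ and $\theta$ modulo $1$, both $\sigma(\theta)$ and $\sigma(\theta+U)$ are uniform, and they differ on a fixed subset of $J$. Also $\mathbb E[(\#J)^{q-1}\mathbf 1\{i\in J\}]\le2/m$. Hölder's and Jensen's inequalities give
$$\int\Big(\sum_i\|\partial_iX\|\Big)^q\le2(mI)^q,\qquad\int\|X-x\circ\sigma\|^q\le2I^q. \tag{9}$$
For the second bound, flip the differing signs one at a time.

Define $W_X$ and $Y_X$ as $W$ and $Y$, but evaluate each $h_j$ at $X(\theta)$. They differ from $W$ and $Y$ by at most $\|X-x\circ\sigma\|$.

**Step 2: Truncating the Gaussian projections.** Put $\Lambda=mt/\kappa$ and $Q=2(\kappa I/t)^q$. With $P$ from Lemma 2, let $\phi_G=P\langle G,X\rangle$. These functions are uniformly Lipschitz and depend continuously on $G$ in $L_2(\mathbb T)$. So $\phi_G(\theta)$ is jointly continuous. Order preservation gives $|\phi_G|\le\|G\|\max\|X\|$.

Since $q\le2$, Minkowski's inequality gives $\mathbb E_G\|\nabla\langle G,X\rangle\|_1^q\le(\sum_i\|\partial_iX\|)^q$. Lemma 2, (9) and the bound $\|\nabla\phi_G\|_1\le\Lambda$ now yield
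$$\mathbb E_G\big|\{\phi_G\ne\langle G,X\rangle\}\big|\le Q,\qquad\mathbb E_G\int\|\nabla\phi_G\|_1^2\le\Lambda^2Q. \tag{10}$$
By Markov's inequality, the function $\phi(\theta):G\mapsto\phi_G(\theta)$ encodes $X(\theta)$ for all $\theta$ outside a set $E$ of measure at most $Q/\alpha$.

**Step 3: Decoding.** Apply Lemma 3 to each $h_j$ with $r'=2\log(em)$, and put $\tilde H_j(\theta)=\Psi_j(\phi(\theta))$. Let $\mu(\theta)\ge0$ be the least number with $\sum_j(\|\tilde H_j\|-\mu)_+^2\le(mt)^2$, and set
$$H_j=\tilde H_j\,\big(1-\mu/\|\tilde H_j\|\big)_+ ,$$
with $H_j=0$ when $\tilde H_j=0$. In the norm $\max_j\|\cdot\|$, the threshold $\mu$ is a 1-Lipschitz function of $\tilde H$. Hence $H$ is a 2-Lipschitz function of $\tilde H$.

Outside $E\cup\{Y_X>t\}$ we have $H_j=h_j(X)$ for all $j$. Moreover,
$$\int\sum_j\|H_j\|^2\le(mt)^2\Big(|E|+\int\min\{1,Y_X^2/t^2\}\Big).$$

Each $H_j$ is Lipschitz. By Fubini's theorem and dominated convergence, $b_i=\max_j\|\partial_iH_j\|$ is at most $C\kappa\|\partial_i\phi_G(\theta)\|_{L_r(\gamma)}$ almost everywhere. Therefore
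$$\sum_ib_i\le C\kappa\,m^{1/r'}\Big(\mathbb E_G\sum_i|\partial_i\phi_G|^r\Big)^{1/r}\le C\kappa\big(\mathbb E_G\|\nabla\phi_G\|_1^2\big)^{1/2}.$$
By (10), $\int(\sum_ib_i)^2\le C(mt)^2Q$. Lemma 4 and Chebyshev's inequality give
$$|\{\|W_X\|>t\}|\le CQ+C\int\min\{1,Y_X^2/t^2\}.$$
The second bound in (9) transfers this estimate to $W$ and $Y$. ∎

### C.2 Generalization

*Proof of Theorem 2.* By rescaling the model, assume that $L_g=1$. Draw $2m$ independent points $\omega_j^{\pm}$, and let $S_\sigma$ have the inner sample $(\omega_j^{\sigma_j})_j$. Condition on these points, the outer sample and the seed. Apply Proposition 1 with
$$x(\sigma)=A(S_\sigma),\qquad h_j=\tfrac12\big(g_{\omega_j^+}-g_{\omega_j^-}\big).$$
Then $\mathbb EI^q=\epsilon_q^q$, and
$$D\le2\|W\|+D',\qquad D'=\|g_{S_{-\sigma}}(x(\sigma))-g(x(\sigma))\| .$$
The inner sample of $S_{-\sigma}$ is independent of $x(\sigma)$, so $\mathbb ED'^2=V/m$.

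The centered function $\bar g_\omega=g_\omega-g$ is 2-Lipschitz. Hence $\|h_j(x(\sigma))\|\le y_j+\Delta_j$, where
$$y_j=\tfrac12\big\|\bar g_{\omega_j^{-\sigma_j}}(x(\sigma))\big\|+\tfrac12\big\|\bar g_{\omega_j^{\sigma_j}}(x(\sigma^j))\big\| .$$
Both terms evaluate a model at a point independent of its training set, so $\mathbb Ey_j^2\le V$. With $\bar\Delta=\frac1m\sum_j\Delta_j$, we have $Y\le\frac1m(\sum_jy_j^2)^{1/2}+\bar\Delta$. Thus
$$\mathbb E\min\{1,Y^2/t^2\}\le\frac{2V}{mt^2}+2\Big(\frac{\epsilon_q}t\Big)^q .$$
Average Proposition 1 over the conditioning, apply Chebyshev's inequality to $D'$, and replace $t$ by $t/5$. ∎

*Proof of Theorem 3.* The function $f_\nu\circ g$ is $L_fL_g$-Lipschitz. Exchanging each $\nu_i$ with an independent copy gives
$$\mathbb E\Big[F(A(S))-\frac1n\sum_if_{\nu_i}(g(A(S)))\Big]\le L_fL_g\epsilon_\nu .$$
The rest of the gap is at most $L_f\,\mathbb ED$. Assume again that $L_g=1$.

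For $q>1$, integrating Theorem 2 gives $\mathbb ED\le C\kappa\epsilon_q/(q-1)+C\sqrt{V/m}$.

For the logarithmic bound, the preceding proof shows that $D\le D_0+2\bar\Delta$, where $D_0=D'+\frac2m\sum_jy_j$ satisfies $\mathbb ED_0^2\le9V$. This settles the case $V=0$. Otherwise,
$$\mathbb E\big(D-\sqrt{mV}\big)_+\le9\sqrt{V/m}+2\epsilon_1 .$$
Theorem 2 with $q=1$ gives
$$\mathbb E\min\{D,\sqrt{mV}\}\le\sqrt{V/m}+\int_{\sqrt{V/m}}^{\sqrt{mV}}\mathbb P(D>t)\,dt\le C\kappa\epsilon_1\log m+C\sqrt{V/m}.$$
Add the last two bounds and use $\epsilon_1\le\epsilon_q$. ∎
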